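# The Extension Problem for $P_*$-Mappings on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Minty's theorem, every monotone mapping on a subset of $R^n$ extends to a monotone relation that is complete, in the sense that $(x,y)\mapsto x+y$ maps it onto $R^n$. We study the same question for $P_*$-mappings with constant $\gamma>0$. Let $n\ge4$, and let $K$ be a closed convex set with nonempty interior. We prove that all continuous $P_*(\gamma)$-mappings on $K$ have complete $P_*$-extensions if and only if $K$ is a product of intervals. If $K$ is compact and is not such a product, it carries a polynomial $P_*(\gamma)$-mapping with no continuous $P_0$-extension to $R^n$, however small $\gamma$ is. The last statement also holds for balls and the standard simplex in $R^3$. For every $\gamma>0$ we give a strictly feasible, maximal $P_*(\gamma)$-relation in dimension three whose complementarity problem has neither a solution nor an exceptional family. In contrast, a Lipschitz uniform $P$-function on any subset of the plane extends to one on the whole plane.

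**Key words:** Complementarity problem, Exceptional family, Extension theorem, Maximal monotonicity, $P_*$-mapping, Uniform $P$-function

## 1. Introduction

Let $K\subset R^n$ be closed and convex, and let $f:K\to R^n$. The variational inequality $VI(K,f)$ asks for $x^*\in K$ with $(x-x^*)^Tf(x^*)\ge0$ for all $x\in K$. For $K=R^n_+$ it is the complementarity problem

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$

For points $z=(x,y)$ and $z'=(x',y')$ of $R^n\times R^n$ and for $\gamma\ge0$, put

$$p_i(z,z')=(x_i-x_i')(y_i-y_i'),\qquad Q_\gamma(z,z')=\sum_i p_i+\gamma\sum_i\max\{p_i,0\}.$$

The mapping $f$ is a *$P_*(\gamma)$-mapping* if $Q_\gamma\ge0$ for every two points of its graph. It is a *$P_*$-mapping* if this holds for some $\gamma$. The case $\gamma=0$ is monotonicity.

The linear class comes from the theory of interior-point methods [8]; see [2] for recent progress. Zhao and Han [19] considered nonlinear $P_*$-mappings on $R^n$. Using exceptional families of elements, they showed that a strictly feasible complementarity problem with a continuous $P_*$-mapping is solvable. Further properties of monotone problems have been carried over to this class, both in existence theory [3] and in the analysis of algorithms [6, 13].

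The general theory of monotone problems rests on Minty's theorem [11], which is equivalent to Kirszbraun's theorem [7] on nonexpansive mappings. Every monotone set of pairs $(x,y)$ lies in a maximal one, and a maximal one contains a solution of $x+y=a$ for each $a$. Thus a monotone mapping on any domain is part of a global object that has a resolvent. Existence theorems hold for all such objects. For example, McLinden [9] proved that strict feasibility implies solvability for maximal monotone multifunctions.

This paper asks whether $P_*$-mappings have a similar foundation. If a mapping is known to be $P_*$ only on the feasible set $K$, is it part of a global $P_*$-mapping or $P_*$-relation? One might expect so for small $\gamma$, at least if the constant may grow. We obtain the following answers.

- For $n\ge4$ and any $\gamma>0$, the closed convex sets with nonempty interior from which all continuous $P_*(\gamma)$-mappings extend to complete $P_*$-relations are exactly the products of intervals (Theorem 2.2). On compact sets the counterexamples are polynomial and have no continuous $P_0$-extension.
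- For arbitrary sets of pairs, Minty's theorem holds with the same constant only when $\gamma=0$ or $n=1$. For $n\ge3$ and $\gamma>0$, no enlargement of the constant restores it (Theorem 3.1). McLinden's theorem and the exceptional-family alternative fail for maximal $P_*(\gamma)$-relations in dimension three (Theorem 3.2).
- Lipschitz uniform $P$-functions, one of the main sources of $P_*$-mappings in [19], extend from all subsets of $R^n$ if and only if $n\le2$ (Theorem 3.3 and Corollary 3.1).

We know of no earlier treatment of this problem for nonlinear $P_*$-mappings. Failure of interpolation for certain subclasses of the monotone operators is shown in [15]. If only the signs of the $p_i$ are kept, the problem has combinatorial relatives. These are the piercing of intervals on several parallel lines [4, 18], and the completion of cube packings [1], whose pairwise condition is that of unique sink orientations [17]. A difference between two and three dimensions is known in those settings, and our planar proof is close in spirit to Tardos's topological method [18]. Those works do not concern mappings that are nearly monotone or that are defined on a whole convex set. Our examples start from monotone mappings modelled on an example of Megiddo [10].

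Section 2 introduces blocking families and proves the main theorem. Section 3 treats maximal relations, complementarity problems and the plane. Section 4 states what is left open.

## 2. Definitions and main theorem

The norm is Euclidean unless indicated otherwise, and $e_1,\dots,e_n$ are the coordinate vectors. When two points are compared, $\Delta$ denotes the difference of a quantity at these points. A *box* is a product of closed intervals, possibly unbounded.

We use the standard classes of [3, 12]. A mapping is a *$P_0$-function* if for all $x\ne x'$ there is an index $i$ with $x_i\ne x_i'$ and $p_i\ge0$. It is a *$P$-function* if $\max_ip_i>0$ for all $x\neq x'$. It is a *uniform $P$-function* with modulus $c>0$ if $\max_ip_i\ge c\|\Delta x\|^2$.

We call a mapping *strongly $P_*(\gamma)$* if $Q_\gamma\ge\mu\|\Delta x\|^2$ for some $\mu>0$. Such a mapping is both a $P_*(\gamma)$-mapping and a uniform $P$-function.

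The function $Q_\gamma$ is increasing in each $p_i$. Moreover, for $b\ge0$,

$$Q_\gamma\ge0\ \text{ and }\ \max_ip_i\le b\quad\Longrightarrow\quad\min_ip_i\ge-n(1+\gamma)b.\tag{1}$$

We need three classical results. The first is the principle behind the exceptional families of [19].

**LEMMA 2.1** (Leray–Schauder; see [16]). *Let $\Phi:R^n\to R^n$ be continuous and let $x^0\in R^n$. If $\Phi$ has no fixed point, then the set of points $x$ with $x=(1-t)x^0+t\Phi(x)$ for some $t\in(0,1)$ is unbounded.*

**LEMMA 2.2** (Invariance of domain). *A continuous injective mapping from an open subset of $R^n$ into $R^n$ is open. In particular, a bi-Lipschitz embedding of $R^n$ into $R^n$ is onto.*

A supporting half-space of $K$ is *tangent* if it is the only supporting half-space at some boundary point.

**LEMMA 2.3** ([14, Theorem 18.8]). *A closed convex set with nonempty interior is the intersection of its tangent half-spaces.*

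**DEFINITION 2.1.** A set $G\subset R^n\times R^n$ is a *$P_*(\gamma)$-relation* if $Q_\gamma(z,z')\ge0$ for all $z,z'\in G$, and a *$P_*$-relation* if this holds for some $\gamma$. It is *complete* if $\{x+y:(x,y)\in G\}=R^n$. An *extension* of a mapping is a mapping or relation whose graph contains the given graph.

**LEMMA 2.4.** *If $G$ is a complete $P_*$-relation and $D=\mathrm{diag}(d_i)$ with all $d_i>0$, then $\{Dx+y:(x,y)\in G\}=R^n$.*

*Proof.* For two points of $G$ put $r=D\Delta x+\Delta y$. Then

$$p_i=\Delta x_i(r_i-d_i\Delta x_i)\le\frac{r_i^2}{2d_i}-\frac{d_i(\Delta x_i)^2}{2}.$$

There are weights $w_i\in\{1,1+\gamma\}$ with $\sum_iw_ip_i\ge0$. Hence $\sum_id_i(\Delta x_i)^2\le(1+\gamma)\sum_ir_i^2/d_i$. So $(x,y)\mapsto Dx+y$ is bi-Lipschitz on $G$ for every such $D$, including the identity. The mapping $x+y\mapsto Dx+y$ is therefore a bi-Lipschitz embedding of $R^n$ into itself, and Lemma 2.2 applies. ∎

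The substitutions $(x_i,y_i)\mapsto(\lambda_ix_i+b_i,\ y_i/\lambda_i)$ with $\lambda_i\ne0$ preserve every $p_i$. By Lemma 2.4 they also preserve completeness of $P_*$-relations. We use them, and permutations of the indices, to normalize $K$.

We now describe the obstruction to extension. Given $A\subset\{1,\dots,n\}$, define coordinates on $R^n\times R^n$ by

$$(\xi_i,\zeta_i)=(x_i,y_i)\quad(i\in A),\qquad(\xi_i,\zeta_i)=(-y_i,-x_i)\quad(i\notin A).$$

In either case $p_i=\Delta\xi_i\,\Delta\zeta_i$.

**DEFINITION 2.2.** Let $n\ge3$. Four points $z^0,z^1,z^2,z^3$ form a *blocking family* if, for some $A$:

1. $\zeta(z^j)$ is a positive multiple of $e_j$ for $j=1,2,3$;
2. $\zeta_j(z^0)<0$ for $j\le3$, and $\zeta_i(z^0)=0$ for $i>3$;
3. $\xi_j(z^0)\ge\xi_j(z^j)$ for $j=1,2,3$.

The family is *strict* if the inequalities in condition 3 are strict.

**LEMMA 2.5.**

(i) *No complete $P_*$-relation contains a strict blocking family.*

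(ii) *Let $f$ be a continuous $P$-function on an open set, and suppose that its graph contains a blocking family. Then $f$ has no complete $P_*$-extension and no continuous $P_0$-extension to $R^n$.*

*Proof.* (i) Suppose that the complete $P_*$-relation $G$ contains a strict blocking family. For $\varepsilon>0$, Lemma 2.4 gives $z\in G$ with $\zeta(z)=-\varepsilon\xi(z)$. For any point $w$,

$$p_i(z,w)\le\tfrac{\varepsilon}{4}\,\xi_i(w)^2-\bigl(\xi_i(z)-\xi_i(w)\bigr)\zeta_i(w).\tag{2}$$

Take $w=z^j$. If $\xi_j(z)>\xi_j(z^j)$, then all products are at most $O(\varepsilon)$, and (1) gives $p_j\ge-O(\varepsilon)$. Hence, in all cases,

$$\xi_j(z)\le\xi_j(z^j)+O(\varepsilon),\qquad j=1,2,3.\tag{3}$$

Now take $w=z^0$ in (2). For small $\varepsilon$, the first three products lie below a negative constant, and the others are at most $O(\varepsilon)$. This contradicts (1).

(ii) Write $z^k=(x^k,f(x^k))$. Consider the mapping that sends $x$ to the coordinates $(\xi_1,\xi_2,\xi_3,\zeta_4,\dots,\zeta_n)$ of $(x,f(x))$. It is injective because $f$ is a $P$-function, so it is open. We can therefore move $z^0$ slightly along the graph to make the family strict. By (i), there is no complete $P_*$-extension.

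Suppose that $g$ is a continuous $P_0$-extension. Take a compact box $B$ containing the four points $x^k$ in its interior, and put

$$B'=\{x\in B:x_i=0\text{ for }i\notin A\}.$$

This set is nonempty, since each $\zeta_i$ vanishes at one of the $z^k$. By Brouwer's theorem, $VI(B',g)$ has a solution $x^*$ [5]. Let $z^*=(x^*,g(x^*))$.

For $i\in A$ we have $(x_i^*-x_i^k)g_i(x^*)\le0$, and for $i\notin A$ we have $\zeta_i(z^*)=0$. Thus

$$p_i(z^*,z^k)\le-\bigl(\xi_i(z^*)-\xi_i(z^k)\bigr)\zeta_i(z^k)\quad\text{for all }i,k.\tag{4}$$

Also $x^*\ne x^k$, because a solution in the interior of $B$ has $\zeta=0$.

We claim that $\max_ip_i(z^*,z^k)>0$ for each $k$. Suppose not, and let $I=\{i:x_i^*\ne x_i^k\}$. Fix the coordinates outside $I$ at those of $x^k$. The mapping $x_I\mapsto f_I(x)$ is then injective near $x_I^k$, and hence open. So there are points $x$ arbitrarily close to $x^k$, equal to $x^k$ outside $I$, with

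$$f_i(x)=f_i(x^k)+\delta\,\mathrm{sgn}(x_i^*-x_i^k)\qquad(i\in I)$$

for some $\delta>0$. For such $x$ close enough to $x^k$, we get $(x_i^*-x_i)(g_i(x^*)-g_i(x))<0$ whenever $x_i^*\ne x_i$. This contradicts the $P_0$-property and proves the claim.

For $k=j\ge1$, the claim and (4) give $\xi_j(z^*)<\xi_j(z^j)\le\xi_j(z^0)$. Then (4) makes every $p_i(z^*,z^0)$ nonpositive, contrary to the claim. ∎

Our aim is to place a blocking family in the graph of a nearly monotone mapping on a half-space. We first work on a slightly deformed half-space, where the following lemma lets us adjust finitely many values.

**LEMMA 2.6.** *Let $h$ be a linear function on $R^m$, let $\Omega\subset\{h\ge0\}$, and let $M:R^m\to R^m$ be a $C^1$ mapping that is monotone on $\Omega$. Let $Z\subset\Omega\cap\{h=0\}$ be the union of disjoint compact sets $Z_1,\dots,Z_r$. Assume:*

(H1) *for each open $U\supset Z$ there is $\mu>0$ such that $\Delta x^T\Delta M\ge\mu\|\Delta x\|^2$ for all $x\in\Omega\setminus U$ and $x'\in\Omega$;*

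(H2) *$\max_i\Delta x_i\Delta M_i>0$ for all $x\in Z_k$ and $x'\in Z_l$ with $k\ne l$.*

*Then for each $\gamma_0>0$ there are $\eta>0$ and open sets $U_k\supset Z_k$ with the following property. For any vectors $v^k$ of norm at most $\eta$, some $C^1$ mapping $F:R^m\to R^m$ equals $M+v^k$ on each $U_k$ and is strongly $P_*(\gamma_0)$ on $\Omega\cap\{h\ge h_0\}$ for every $h_0>0$.*

*Proof.* By compactness, choose bounded open sets $U_k\supset Z_k$ with disjoint closures, and $b>0$, such that $\max_i\Delta x_i\Delta M_i\ge b$ for points in different $U_k$. Let $\chi_k$ be smooth and compactly supported, equal to $1$ on $U_k$ and to $0$ on the other $U_l$. Put $F=M+\sum_k\chi_kv^k$. The added term has Lipschitz constant $O(\eta)$.

Take two points of $\Omega\cap\{h\ge h_0\}$.

*Case 1.* One point lies outside $\bigcup_kU_k$. By (H1), $\Delta x^T\Delta F\ge(\mu-O(\eta))\|\Delta x\|^2$, with $\mu$ independent of $h_0$.

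*Case 2.* The points lie in different sets $U_k$. Then $Q_{\gamma_0}\ge\gamma_0b-O(\eta)$, and $\|\Delta x\|$ is bounded.

*Case 3.* The points lie in the same $U_k$. Then $\Delta F=\Delta M$, and (H1) applies with $U=\{h<h_0\}$.

So a sufficiently small $\eta$ works for all $h_0$. ∎

**PROPOSITION 2.1.** *Let $\gamma>0$. Let either $\nu=(1,\dots,1)\in R^m$ with $m\ge3$, or $\nu=(1,0,0,1)\in R^m$ with $m=4$. There is a $C^1$ mapping $f:R^m\to R^m$ that is strongly $P_*(\gamma)$ on $\{\nu^Tx\le-h_0\}$ for every $h_0>0$, and whose graph over $\{\nu^Tx<0\}$ contains a blocking family.*

*Proof.* Put $h(x)=-\nu^Tx$ and $\gamma_0=\gamma/2$. Choose $\rho\in(0,1)$ with

$$(1+\gamma)(1-\rho)\ge(1+\gamma_0)(1+\rho).$$

We shall choose smooth functions $\psi_i\ge0$ with $|\psi_i'|\le1$, where $\psi_i\equiv0$ if $\nu_i=0$. Define

$$\theta(x)=\bigl(x_i+\rho\psi_i(x_i)\bigr)_{i\le m},\qquad\Omega=\Bigl\{x:h(x)\ge\rho\sum_i\psi_i(x_i)\Bigr\}.$$

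The diffeomorphism $\theta$ maps $\Omega$ onto $\{\nu^Tx\le0\}$. If $\nu^T\theta(x)\le-h_0$, then $h(x)\ge h_0$.

Passing from a mapping $F$ to $f=F\circ\theta^{-1}$ multiplies each $p_i$ by a number in $[1-\rho,1+\rho]$. So the new $Q_\gamma$ is at least $1+\rho$ times the old $Q_{\gamma_0}$. It remains to obtain from Lemma 2.6 a mapping $F$ for which $f$ has a blocking family.

Let $S$ be the skew-symmetric matrix given by

$$Sx=(x_2-x_3,\ x_3-x_1,\ x_1-x_2,\ 0,\dots,0).$$

We use the following observation.

(∗) If $u_i(Su)_i=0$ for $i=1,2,3$, then $(u_1,u_2,u_3)$ is a multiple of a coordinate vector or of $(1,1,1)$.

Indeed, if two of these three entries are nonzero, then all three are equal.

Fix a smooth $\psi\ge0$ with $|\psi'|\le1$ that vanishes exactly at $-1,0,1$ and is bounded away from zero at infinity.

*Case 1: $\nu=(1,\dots,1)$.* Take $\psi_i=\psi$ for $i\le3$. For $i>3$ take a function of the same kind that vanishes only at $0$. Put

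$$M(x)=Sx+(\|x\|^2-1)\nu+2h(x)x.$$

Direct calculation gives

$$\Delta x^T\Delta M=\bigl(h(x)+h(x')\bigr)\|\Delta x\|^2.\tag{5}$$

The set $Z=\Omega\cap\{h=0\}$ has seven points, which we take as the sets $Z_k$. They are the origin and the six permutations of $(1,-1,0)$, padded with zeros. A sequence in $\Omega$ along which $h\to0$ is bounded and clusters only in $Z$. Together with (5), this proves (H1).

On $Z$ the products sum to zero, so (H2) only requires one of them to be nonzero. For two nonzero points of $Z$ we have $\Delta M=S\Delta x$ and $\Delta x_1+\Delta x_2+\Delta x_3=0$, so (∗) gives a nonzero product. For $\pm(1,-1,0)$ and the origin, $p_1=\pm2-1\ne0$. The other pairs follow by cyclic symmetry.

The first three components of $M$ take the following values.

| point | $(x_1,x_2,x_3)$ | $(M_1,M_2,M_3)$ |
|---|---|---|
| $a^1$ | $(0,1,-1)$ | $(3,0,0)$ |
| $a^2$ | $(-1,0,1)$ | $(0,3,0)$ |
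| $a^3$ | $(1,-1,0)$ | $(0,0,3)$ |
| $a^0$ | $(0,0,0)$ | $(-1,-1,-1)$ |

Let $b^k=a^k-c(e_1+e_2+e_3)$, with $c>0$ small. Then $h(b^k)=3c$ and $\sum_i\psi_i(b_i^k)\le3c$, so $\nu^T\theta(b^k)<0$. Since $M(b^k)-M(a^k)=O(c)$, Lemma 2.6 provides $F$ with $F(b^k)=M(a^k)$ for $k=0,\dots,3$.

The points $(\theta(b^k),F(b^k))$ form a blocking family with $A=\{1,2,3\}$. Condition 3 holds with equality, because $b_j^j=b_j^0$.

*Case 2: $\nu=(1,0,0,1)$.* Take $\psi_1=\psi$ and $\psi_2=\psi_3=\psi_4\equiv0$. Put

$$q(x)=x_1^2+\tfrac1{10}\bigl[(2x_2-x_1-1)^2+(2x_3-x_1-1)^2\bigr]-1,$$

$$M(x)=Sx+\bigl(q(x)-h(x)\bigr)\nu+\bigl(h(x)+q_+(x)^2\bigr)\nabla q(x),$$

where $q_+=\max\{q,0\}$. The Hessian $H$ of $q$ is constant and is positive definite in the first three variables. Using $\Delta q=\nabla q(\frac{x+x'}2)^T\Delta x$ and the convexity of $q_+^3/3$, whose Hessian is at least $q_+^2H$, we obtain

$$\Delta x^T\Delta M\ge(\Delta h)^2+\left[\frac{h(x)+h(x')}2+\int_0^1q_+\bigl(x+t(x'-x)\bigr)^2dt\right]\Delta x^TH\Delta x.\tag{6}$$

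The form $(\Delta h)^2+\Delta x^TH\Delta x$ is positive definite on $R^4$.

Let $Z=\Omega\cap\{h=0,\ q\le0\}$. It consists of three disjoint compact sets,

$$Z_-=\{(-1,0,0,1)\},\qquad Z_+=\{(1,1,1,-1)\},\qquad Z_0=\{x_1=x_4=0,\ q\le0\}.$$

To check (H1), let $U\supset Z$ be open. By compactness, $\max\{h,q\}\ge\beta$ on $\Omega\setminus U$ for some $\beta>0$. If $h(x)\ge\beta$, the bracket in (6) is at least $\beta/2$.

If instead $q(x)\ge\beta$, consider the quadratic polynomial $P(t)=q(x+t(x'-x))$. It satisfies $P\ge-1$, and its maximum $N$ on $[0,1]$ is at least $\beta$. Markov's inequality gives $|P'|\le8(N+1)$ on $[0,1]$. Hence $P\ge\beta/2$ on an interval of length at least $\beta/(16(\beta+1))$. The bracket again has a positive lower bound depending only on $\beta$. This proves (H1).

On $Z$ we have $M=Sx+q\nu$, and the products sum to zero. Suppose that all products vanish for two points in different parts of $Z$. Here $\Delta x_4=-\Delta x_1\ne0$ and $p_4=\Delta x_4\Delta q$. Since $q=0$ on $Z_\pm$, it follows that $q=0$ at both points.

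By (∗), $(\Delta x_1,\Delta x_2,\Delta x_3)$ is parallel to $(1,0,0)$ or $(1,1,1)$. This excludes the pair $Z_-,Z_+$. It also forces the point in $Z_0$ to be $(0,0,0,0)$ or $(0,1,1,0)$, and at both of these $q=-4/5$. This contradiction proves (H2).

For small $c>0$ take

$$b^1=(-1,0,0,1-c),\quad b^2=(0,-1,0,-c),\quad b^3=(0,0,-1,-c),\quad b^0=(1,1,1,-1-c).$$

They lie within distance $c$ of $Z_-,Z_0,Z_0,Z_+$, respectively. At each of them $q=0$, $h=c$, $M_4=-c$, and $\theta$ fixes the point. For $j\le3$, both $M_j(b^j)$ and $M_j(b^0)$ are $O(c)$.

Apply Lemma 2.6 with

$$v^-=v^0=ce_4,\qquad v^+=ce_4+\sum_{j=1}^3\bigl(M_j(b^j)-M_j(b^0)\bigr)e_j.$$

Then $F_4=0$ at all four points, and $F_j(b^0)=F_j(b^j)$ for $j\le3$. So the points $(b^k,F(b^k))$ form a blocking family with $A=\{4\}$. ∎

**THEOREM 2.1.** *Let $\gamma>0$, and let $K\subset R^n$ be closed and convex with nonempty interior. Suppose that $K$ has a tangent half-space whose normal has $k$ nonzero components, where either $k\ge3$, or $k=2$ and $n\ge4$. Then some strongly $P_*(\gamma)$ mapping of class $C^1$ on $K$ has no complete $P_*$-extension and no continuous $P_0$-extension to $R^n$. If $K$ is compact, the mapping can be taken to be polynomial.*

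*Proof.* After normalization, the half-space is $\{\nu^Tx\le0\}$ and is the only supporting half-space at $0\in K$. Here $\nu$ is one of the vectors of Proposition 2.1, padded with zeros.

Take $f$ from that proposition, and put $f_i(x)=x_i$ for $i>m$. The strong $P_*(\gamma)$-property persists. So does the blocking family, padded with zeros. Call its base points $x^0,\dots,x^3$.

Choose $c>0$ so small that $\nu^T(x^j+c\nu)<0$ for all $j$. Since the supporting half-space at $0$ is unique, the sets $t\,\mathrm{int}K$ increase to $\{\nu^Tx<0\}$ as $t\to\infty$. Hence, for large $t$, the set $K'=tK-c\nu$ contains all four points in its interior. It also lies in $\{\nu^Tx\le-c\|\nu\|^2\}$, so $f$ is strongly $P_*(\gamma)$ on $K'$.

If $K$ is compact, approximate $f$ in the $C^1$ norm on $K'$ by a polynomial mapping with the same values at the four points. A perturbation with Lipschitz constant $\delta$ changes $Q_\gamma$ by at most $(1+\gamma)\delta\|\Delta x\|^2$. A close enough approximation is therefore strongly $P_*(\gamma)$ on $K'$.

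Lemma 2.5(ii) now applies on $\mathrm{int}K'$. A translation and a dilation carry the example back to $K$. ∎

The hypothesis holds for every compact convex body with $C^1$ boundary in dimension $n\ge3$. It also holds for the simplex $\{x\ge0:\sum_ix_i\le1\}$ when $n\ge3$. We can now prove the main theorem.

**THEOREM 2.2.** *Let $n\ge4$ and $\gamma>0$, and let $K\subset R^n$ be closed and convex with nonempty interior. The following are equivalent.*

(a) *$K$ is a box.*

(b) *Every continuous $P_*(\gamma)$-mapping on $K$ extends to a complete $P_*(\gamma)$-relation.*

(c) *Every continuous $P_*(\gamma)$-mapping on $K$ extends to a complete $P_*$-relation, with some finite constant.*

*If $K$ is compact, these are also equivalent to each of the following.*

(d) *Every Lipschitz uniform $P$-function on $K$ extends to a Lipschitz uniform $P$-function on $R^n$.*

(e) *Every polynomial mapping that is strongly $P_*(\gamma)$ on $K$ agrees on $K$ with a continuous $P_0$-function on $R^n$.*

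*The implications (a)⇒(b) and (a)⇒(d) hold in every dimension.*

*Proof.* Clearly (b) implies (c), and for compact $K$, (d) implies (e). If $K$ is not a box, Lemma 2.3 gives a tangent half-space whose normal has at least two nonzero components. Theorem 2.1 then refutes (c), and also (e) when $K$ is compact.

Now let $K$ be a box, and let $\Pi$ be the projection onto it.

(a)⇒(b). Let $N_K(x)$ be the normal cone, and put

$$G=\{(x,f(x)+w):x\in K,\ w\in N_K(x)\}.$$

For a box, $\Delta x_i\Delta w_i\ge0$ for each $i$. Hence $G$ is a $P_*(\gamma)$-relation.

Given $a\in R^n$, a fixed point of $\Phi(x)=\Pi(a-f(\Pi x))$ yields a point of $G$ with $x+y=a$. Fix $x^0\in K$, and suppose that $x=(1-t)x^0+t\Phi(x)$ with $0<t<1$. Then $x\in K$. If $x_i>x_i^0$, then $a_i-f_i(x)\ge x_i$, and the reverse inequality holds if $x_i<x_i^0$. Therefore

$$(x_i-x_i^0)\bigl(f_i(x)-f_i(x^0)\bigr)\le-(x_i-x_i^0)^2+C|x_i-x_i^0|,$$

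with $C$ independent of $x$ and $t$. The right sides are bounded above, so (1) bounds $x$. Lemma 2.1 gives the fixed point.

(a)⇒(d). Scale $f$ to have Lipschitz constant at most $1$, and let $c$ be its modulus. Put $g(x)=f(\Pi x)+x-\Pi x$, which is a Lipschitz extension. For two distinct points write $u=\Delta(\Pi x)$ and $w=\Delta x-u$. Then $u_iw_i\ge0$, and the products for $g$ are

$$p_i=(u_i+w_i)\bigl(\Delta(f_i\circ\Pi)+w_i\bigr).$$

If $\|w\|_\infty\ge2\|u\|$, an index that maximizes $|w_i|$ has $p_i\ge\|w\|_\infty^2/2$. Otherwise $u\ne0$, and an index with $u_i\Delta(f_i\circ\Pi)\ge c\|u\|^2$ has $p_i\ge c\|u\|^2$. In each case the bound is at least a fixed multiple of $\|\Delta x\|^2$. ∎

For $\gamma=0$, statement (b) holds for every $K$ by Minty's theorem. So the restriction to boxes appears as soon as $\gamma$ is positive.

## 3. Applications and the planar case

We first determine when Minty's theorem holds for arbitrary relations.

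**THEOREM 3.1.** *Every $P_*(\gamma)$-relation in $R^n\times R^n$ lies in a complete $P_*(\gamma)$-relation if and only if $\gamma=0$ or $n=1$. If $\gamma>0$ and $n\ge3$, some $P_*(\gamma)$-relation with four points lies in no complete $P_*$-relation.*

*Proof.* If $\gamma=0$ or $n=1$, the relations in question are the monotone ones, and Minty's theorem applies. Assume $\gamma>0$ from now on.

Let $n\ge3$ and $c=\gamma/(4+\gamma)$. Take the following points, padded with zeros:

$$\begin{aligned}z^1&=((0,1,-1),e_1),& z^2&=((-1,0,1),e_2),\\ z^3&=((1,-1,0),e_3),& z^0&=((c,c,c),(-1,-1,-1)).\end{aligned}\tag{7}$$

Between two of $z^1,z^2,z^3$, the first three products are $1,-1,0$ in some order. Between $z^0$ and another point they are $1-c,\ -1-c,\ -2c$. Since $(1+\gamma)(1-c)=1+3c$, this is a $P_*(\gamma)$-relation. It is a strict blocking family with $A=\{1,2,3\}$, so Lemma 2.5(i) applies.

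Let $n=2$ and $\tau=1+\gamma$. Choose $\sigma$ with $\tau<\sigma\le\min\{2\tau-1,\ \tau(\tau+1)/2\}$, and take

$$w^1=((0,-1),e_1),\qquad w^2=((\tau,0),e_2),\qquad w^0=((-1,\sigma),(-1,-1)).$$

The three pairs have products $(-\tau,1)$, $(2,-1-\sigma)$ and $(\tau+1,-2\sigma)$. So these points form a $P_*(\gamma)$-relation.

A complete $P_*(\gamma)$-extension would contain a point $z=(x,-\varepsilon x)$ for each $\varepsilon>0$. As in (3), comparison with $w^1$ and $w^2$ gives $x_1,x_2\le O(\varepsilon)$. Then (2) gives $p_1(z,w^0)\le1+O(\varepsilon)$ and $p_2(z,w^0)\le-\sigma+O(\varepsilon)$. Thus $Q_\gamma(z,w^0)\le\tau-\sigma+O(\varepsilon)$, which is negative for small $\varepsilon$. This is a contradiction. ∎

For a relation $G$, the complementarity problem asks for $(x,y)\in G$ with $x\ge0$, $y\ge0$ and $x^Ty=0$. It is *strictly feasible* if $G$ has a point with $x>0$ and $y>0$. Following [19], an *exceptional family* is a sequence $(x^r,y^r)\in G$ with $\|x^r\|\to\infty$ and numbers $\lambda_r>0$ such that

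$$x^r\ge0,\qquad y^r+\lambda_rx^r\ge0,\qquad(x^r)^T(y^r+\lambda_rx^r)=0.$$

**THEOREM 3.2.** *For every $\gamma>0$ there is a $P_*(\gamma)$-relation in $R^3\times R^3$, maximal under inclusion, whose complementarity problem is strictly feasible but has neither a solution nor an exceptional family.*

*Proof.* Add $(2,2,2)$ to the $x$-part of each point in (7), and keep the names $z^k$. Adjoin $\bar z=((4,4,4),(2,2,2))$. Its products with the other four points are all positive. By Zorn's lemma, these five points lie in a maximal $P_*(\gamma)$-relation $G$, which is strictly feasible.

Suppose that $z=(x,y)\in G$ is a solution. Write $z^k=(x^k,y^k)$. Since $x^k>0$,

$$p_i(z,z^k)\le-(x_i-x_i^k)y_i^k.$$

Comparison with $z^j$ forces $x_j\le2$ for $j=1,2,3$. Then all products with $z^0$ are negative, which is impossible.

Now let $(x,y)$ be a member of an exceptional family, with parameter $\lambda$, and compare it with $\bar z$. If $x_i=0$, then $p_i\le8$. If $x_i>0$, then

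$$p_i=(4-x_i)(\lambda x_i+2)\le4(\lambda+2).$$

If $x_i>4$, we also have $p_i\le-(x_i-4)(\lambda+2)$. By (1), $x_i\le4+12(1+\gamma)$ for all $i$. So the family is bounded, a contradiction. ∎

Thus maximality can replace continuity in the strict feasibility theorem of [19] when $\gamma=0$, by [9], and for no positive $\gamma$.

We turn to the plane. Lipschitz uniform $P$-functions are $P_*$-mappings [19, Proposition 3.2], and they satisfy an extension theorem with no condition on the domain.

**THEOREM 3.3.** *Let $D\subset R^2$ be any nonempty set. Let $f:D\to R^2$ be $L$-Lipschitz and a uniform $P$-function with modulus $c\le L$. Then $f$ extends to a uniform $P$-function on $R^2$ with modulus $c^2/(32L)$ and Lipschitz constant at most $6L^2/c$.*

*Proof.* By scaling, assume $L=1$, and put $\delta=c/3$. For $s\in\{-1,1\}^2$ and $(u,v)\in R^2\times R^2$, consider the four numbers

$$s_1u_1,\quad-s_1v_1,\quad s_2u_2,\quad-s_2v_2.\tag{8}$$

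Let $\ell_s$ be their sum. Let $C_s$ be the set of $(u,v)$ for which each of the four exceeds $-\delta\ell_s$. It is an open convex cone, $0\notin C_s$, and $C_{-s}=-C_s$. Call a relation *admissible* if no difference of two of its points lies in any $C_s$.

*Step 1: the graph of $f$ is admissible.* A nonzero difference $(u,v)$ has $\|v\|\le\|u\|$ and $u_iv_i\ge c\|u\|^2$ for some $i$. So $u_i$ and $v_i$ have the same sign, and both have absolute value at least $c\|u\|$. For each $s$, one of the numbers (8) is therefore at most $-c\|u\|$. Since $\ell_s\le3\|u\|$, the difference is not in $C_s$.

*Step 2: a maximal admissible relation is complete.* Let $G$ be a nonempty admissible relation, let $a\in R^2$, and put $z(t)=(t,a-t)$. Define the open sets

$$U_s=\{t\in R^2:w-z(t)\in C_s\text{ for some }w\in G\}.$$

If $t\in U_s\cap U_{-s}$, convexity puts a difference of two points of $G$ in $C_s$. Hence $U_s\cap U_{-s}=\emptyset$.

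For fixed $w\in G$ we have $w-z(t)=(-t,t)+O(1)$. So for large $\|t\|$,

$$s_1t_1\le0\ \text{ and }\ s_2t_2\le0\quad\Longrightarrow\quad t\in U_s.\tag{9}$$

Suppose that the four sets $U_s$ cover $R^2$. Take a subordinate partition of unity $\{\lambda_s\}$, and put $V(t)=\sum_s\lambda_s(t)s$. At each $t$ at most two sign vectors occur, and they share a coordinate. Thus $V(t)\ne0$, and $V(t)$ lies in the closed quadrant of some $s$ with $t\in U_s$.

Apply Lemma 2.1 to $t\mapsto t+V(t)$ with base point $0$. It gives arbitrarily large $t$ for which $V(t)$ is a positive multiple of $t$. By (9), such a $t$ lies in both $U_s$ and $U_{-s}$, which is impossible.

So some $t$ lies in no $U_s$, and $G\cup\{z(t)\}$ is admissible. By Zorn's lemma, the graph of $f$ lies in a maximal admissible relation $\hat G$, and $\hat G$ is complete.

*Step 3: estimates.* Let $(u,v)$ be a difference of two points of $\hat G$. Put $m_i=\min\{|u_i|,|v_i|\}$ if $u_iv_i>0$, and $m_i=0$ otherwise. Let $m=\max\{m_1,m_2\}$.

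Choose $s$ with $s_i(u_i-v_i)=|u_i-v_i|$ for both $i$. Then $\ell_s=\|u-v\|_1$, and each number in (8) is at least $-m$. Since $(u,v)\notin C_s$, we get $m\ge\delta\ell_s$. Therefore

$$\max\{\|u\|_\infty,\|v\|_\infty\}\le m+\ell_s\le4m/c.$$

Since $\|u\|\ge m$ and $\max_iu_iv_i\ge m^2$, it follows that

$$\|v\|\le\frac6c\|u\|,\qquad\max_iu_iv_i\ge\frac{c^2}{32}\|u\|^2.$$

So $\hat G$ is the graph of a mapping with the stated constants. Finally $\|u+v\|\ge2m$, so $x+y\mapsto x$ is a bi-Lipschitz embedding of $R^2$ into itself. By Lemma 2.2 the domain of the mapping is $R^2$. ∎

**COROLLARY 3.1.** *All Lipschitz uniform $P$-functions on all subsets of $R^n$ extend to Lipschitz uniform $P$-functions on $R^n$ if and only if $n\le2$.*

*Proof.* For $n\ge3$, apply Theorem 2.1 to a ball. For $n=2$, apply Theorem 3.3. For $n=1$, apply Theorem 3.3 to $(x,0)\mapsto(f(x),0)$, and restrict the first component of the extension to the first axis. ∎

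## 4. Final remarks

For monotone mappings, a hypothesis on the feasible set always yields a global object. For $P_*(\gamma)$-mappings with $\gamma>0$ and $n\ge4$, this holds on boxes and on no other closed convex set with interior points. Results that assume the $P_*$- or $P_0$-property on all of $R^n$ therefore cannot in general be transferred to other feasible sets by extending the mapping, even when it is polynomial and $\gamma$ is arbitrarily small.

Two questions in low dimensions remain open. In $R^3$, Theorem 2.1 does not cover sets defined by inequalities that each involve at most two variables, and we have not classified those that are not boxes. In $R^2$, the $P_*$-constant obtained from Theorem 3.3 depends on $L/c$. We do not know whether every planar $P_*(\gamma)$-relation has a complete $P_*(\gamma')$-extension with $\gamma'$ depending only on $\gamma$. By Theorem 3.1, any such $\gamma'$ must exceed $\gamma$ when $\gamma>0$.
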